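\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Conditional strategy equilibrium with averaged disagreement payoffs: the limits of existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bastianello and Ismail proved that every finite two-person game has a pure conditional strategy equilibrium when disagreements are settled by averaging payoffs. We show that this fails for every number of players $n\geq 3$. With $m\geq 2n-2$ actions per player and payoffs in $[0,1]$, the smallest $\eps$ for which a pure $\eps$-equilibrium always exists is of order $1/n^2$. Exact equilibria always exist if $m\leq n/2$. For $n\geq160$, they can fail to exist as soon as $m\geq n/2+8\log_2 n$.
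\end{abstract}

\section{Introduction}\label{sec:intro}

A conditional strategy specifies a player's action for each combination of actions of her opponents. A profile of such strategies need not have a fixed point, so the model has to say what is paid when the players' commitments are incompatible. \citet{BI} consider two answers. If every disagreement yields the worst payoff, a pure equilibrium exists for any number of players (their Theorem~1). If a disagreement yields the average payoff over the action profiles that the strategies propose, a pure equilibrium exists for two players (their Theorem~5). We ask how far the second result can be extended.

A small example shows what changes with a third player. Each of three players picks a number in $\{0,1,2,3\}$, and $c$ is the sum of the numbers modulo 4. All payoffs are zero except the following.
\begin{itemize}
\item Player 1 gets $1$ if player 2 picks $0$.
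\item Player 2 gets $1$ if $c=0$ and $4/5$ if $c=1$.
\item Player 3 gets $1$ if $c=2$ and $4/5$ if $c=3$.
\end{itemize}
Players 2 and 3 have opposed interests, and this rules out an equilibrium with a fixed point. Without a fixed point, payoffs are averaged over the set of proposed profiles, in which a profile proposed twice counts once. In most contingencies player 1 has only worthless profiles to propose, so she would like to repeat somebody else's proposal. But a player whose proposal is repeated no longer needs to make it, and would rather propose her second choice. We will see that no profile of strategies ends this chase. With two players the chase cannot start, because a profile proposed twice is a fixed point.

Our results concern $n$-person games with $m$ actions per player. Theorem~\ref{thm:lower} generalizes the example. For all $n\geq3$ and $m\geq 2n-2$, there is a game with payoffs in $[0,1]$ in which, at every conditional strategy profile, some player can gain at least $1/(120n^2)$. Theorem~\ref{thm:upper} shows that this is the right order: for every $m$, every game with payoffs in $[0,1]$ has a profile at which nobody can gain more than $C/n^2$, where $C$ is an absolute constant.

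Exact existence returns when players are numerous relative to actions. Theorem~\ref{thm:existence} makes the simple observation that $m\leq n/2$ is sufficient, using a profile that does not even depend on the payoffs. One might expect to do much better by adapting the profile to the game. Theorem~\ref{thm:threshold} shows that the possible improvement is at most logarithmic: for $n\geq160$ and every $m\geq n/2+8\log_2 n$, some game has no equilibrium.

\subsection{A brief literature review}\label{sec:literature}

Conditional commitments in normal form games appear in the metagames of \citet{Howard}, the program equilibrium of \citet{Tennenholtz}, and the commitment devices of \citet{Kalai}. The model and the averaging rule that we study are due to \citet{BI}. The closest later work is \citet{GH}, who prove existence and folk theorems for the same strategy spaces in a model that ranks a profile without fixed points below every outcome. Both papers use profiles at which no single player can create a new fixed point, and we borrow this idea. We know of no earlier result on the existence of pure equilibria under the averaging rule with more than two players.

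A conditional strategy is formally a strategy in a hat guessing game in which everybody sees everybody else; see \citet{Butler}. The coloring by sums modulo $m$ that we use throughout is folklore in that literature. \citet{KLR} show that one correct guess can be guaranteed exactly when $\sum_i 1/m_i\geq1$, where $m_i$ is the number of possible hats of player $i$, and \citet{Aggarwal} obtain guessing strategies by rounding flows. Theorem~\ref{thm:existence} is a direct application of these ideas. A similar threshold, with two agents on every target, occurs in the position games of \citet{Frongillo}. The proof of Theorem~\ref{thm:upper} uses serial dictatorship, together with the principle that small individual influence yields approximate pure equilibria (see \citealp{AS}). Our main contributions are Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:threshold}.

Section~\ref{sec:definition} sets up the model. Section~\ref{sec:results} proves the sufficient condition and the lower bound. Section~\ref{sec:approx} proves the matching upper bound, and Section~\ref{sec:few} treats games with few actions.

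\section{Definition of the averaged conditional extension}\label{sec:definition}

Consider a finite game $(A_i,u_i)_{i\in N}$ with $N=\{1,\dots,n\}$ and $m_i=|A_i|\geq2$. We call the elements of $A=\times_i A_i$ \emph{points}. An \emph{$i$-line} is a set of the form $A_i\times\{a_{-i}\}$. A conditional strategy of player $i$ is a map $s_i:A_{-i}\to A_i$, and we say that $i$ \emph{marks} the point $a$ if $s_i(a_{-i})=a_i$. Thus choosing $s_i$ amounts to placing one mark on every $i$-line.

Given a profile $s$, let $D(s)$ be the set of points with at least one mark. A \emph{fixed point} is a point with $n$ marks. A point is \emph{open to $i$} if all players other than $i$ mark it. The averaging rule of \citet[Section~5]{BI} is as follows. If $s$ has no fixed point, then
\[
\pi_i(s)=\frac{1}{|D(s)|}\sum_{a\in D(s)}u_i(a).
\]
If $s$ has a fixed point $a$ that every player weakly prefers to all other fixed points, then $\pi(s)=u(a)$. In the remaining case, $\pi(s)$ is the average of $u$ over the fixed points.

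\begin{definition}
A profile $s$ is an \emph{$\eps$-equilibrium} if $\pi_i(s_i',s_{-i})\leq\pi_i(s)+\eps$ for all $i$ and all $s_i'$. For $\eps=0$ it is a \emph{conditional strategy equilibrium}, or simply an equilibrium. We write $\eps(n,m)$ for the smallest $\eps$ such that every $n$-person game with $m$ actions per player and payoffs in $[0,1]$ has an $\eps$-equilibrium.
\end{definition}

In this notation, the two-person theorem of Bastianello and Ismail says that $\eps(2,m)=0$.

\begin{remark}\label{rem:lottery}
When $s$ has fixed points, our proofs use only that $\pi(s)$ is the expected value of $u$ under some lottery over those fixed points. The way in which one selects among several fixed points is therefore immaterial.
\end{remark}

Except in Theorem~\ref{thm:existence}, all players have the action set $\mathbb Z_m$. Each player then has $L=m^{n-1}$ lines, so $L\leq|D(s)|\leq nL$. The \emph{color} of a point $a$ is $a_1+\dots+a_n\in\mathbb Z_m$. Every line contains exactly one point of each color.

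Suppose that $s$ has no fixed point. Write $t_i=\pi_i(s)$, let $a_\ell$ be the point that $i$ marks on the $i$-line $\ell$, and put
\[
g_i(a)=\begin{cases}0&\text{if some player other than $i$ marks $a$,}\\ u_i(a)-t_i&\text{otherwise.}\end{cases}
\]
For $\delta>0$, the $i$-line $\ell$ is \emph{$\delta$-improvable} if it contains a point $b$, not open to $i$, with $g_i(b)\geq g_i(a_\ell)+\delta$.

\begin{lemma}[Moving marks]\label{lem:move}
Let $s$ have no fixed point.
\begin{itemize}
\item[(a)] Let $s'$ be obtained from $s$ by moving the mark of player $i$ on each $i$-line $\ell$ to a point $b_\ell\in\ell$ that is not open to her ($b_\ell=a_\ell$ is allowed). Then
\[
\pi_i(s')-t_i=\frac1{|D(s')|}\sum_\ell\big(g_i(b_\ell)-g_i(a_\ell)\big).
\]
\item[(b)] If $s$ is an $\eps$-equilibrium, each player has at most $\eps nL/\delta$ lines that are $\delta$-improvable.
\item[(c)] Let $a$ be an unmarked point of an $i$-line $\ell$. If $u_i(a)\geq t_i+\delta$ and $u_i(a)\geq u_i(b)+\delta$ for all $b\in\ell\setminus\{a\}$, then $\ell$ is $\delta$-improvable.
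\end{itemize}
\end{lemma}

\begin{proof}
The profile $s'$ has no fixed point. If $O$ is the set of points marked by players other than $i$, then
\[
|D(s')|\,(\pi_i(s')-t_i)=\sum_{a\in O}(u_i(a)-t_i)+\sum_\ell g_i(b_\ell).
\]
The same identity holds for $s$, with left-hand side zero. Subtracting gives (a). For (b), improve all the $\delta$-improvable lines of one player at once and use $|D(s')|\leq nL$. For (c), note that $a$ is not open to $i$, that $g_i(a)=u_i(a)-t_i$, and that $g_i(a_\ell)\leq\max\{0,u_i(a_\ell)-t_i\}$.
\end{proof}

Call player $i$ \emph{demanding} if $u_i$ takes values in $\{0,4/5,1\}$ and equals $1$ somewhere on every $i$-line.

\begin{lemma}[Forced disagreement]\label{lem:demanding}
Let $s$ be an $\eps$-equilibrium with $\eps<\min\{1/n,3/10\}$. Every demanding player receives at least $1/n-\eps$. If two demanding players $i$ and $j$ satisfy $u_i(a)u_j(a)=0$ for all $a$, then $s$ has no fixed point.
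\end{lemma}

\begin{proof}
A demanding player can mark a point of payoff $1$ on each of her lines. If the resulting profile has fixed points, she gets $1$. Otherwise she gets at least $L/(nL)$. This proves the first claim.

Now suppose that $s$ has a fixed point. Since $\pi_i(s)>0$, some fixed point $a$ has $u_i(a)\geq4/5$. Let $i$ keep her mark at $a$. On each of her other lines, let her mark a point that is not open to her if there is one, and a point of payoff $1$ otherwise. Then $a$ remains fixed and every other fixed point pays her $1$, so she gets at least $4/5$. Hence $\pi_i(s)\geq4/5-\eps>1/2$, and likewise $\pi_j(s)>1/2$. This contradicts $u_i+u_j\leq1$.
\end{proof}

\section{Results}\label{sec:results}

\begin{theorem}[Existence with many players]\label{thm:existence}
If $m_i\geq2$ for all $i$ and $\sum_i1/m_i\geq2$, then there is a profile that is an equilibrium for all payoff functions. In particular, $\eps(n,m)=0$ for $2\leq m\leq n/2$.
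\end{theorem}

\begin{proof}
Let $\kappa=\sum_i1/m_i$. Since $2\leq\kappa\leq n/2$, we have $n\geq4$ and $\kappa\leq n-2$. Consider the transportation problem in which each line distributes one unit among its points, and each point must receive between $2$ and $n-2$ units. It is feasible, because spreading each unit evenly gives every point $\kappa$. A feasible transportation problem with integer bounds has an integer solution. Such a solution is a profile in which every point has between $2$ and $n-2$ marks.

After any unilateral deviation, every point has between $1$ and $n-1$ marks. So there is still no fixed point, all points are still marked, and payoffs do not change.
\end{proof}

With more actions, existence fails for every $n\geq3$, even approximately. The case $n=3$, $m=4$ of the next proof is the example of the Introduction.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n\geq3$ and $m\geq2n-2$, there is an $n$-person game with $m$ actions per player and payoffs in $\{0,4/5,1\}$ that has no $\eps$-equilibrium for any $\eps<1/(120n^2)$.
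\end{theorem}

\begin{proof}
Call players $2,\dots,n$ \emph{hiders}. Give each hider a \emph{favorite} color and a \emph{reserve} color, using $2n-2$ different colors. She gets $1$ at points of her favorite color, $4/5$ at points of her reserve color, and $0$ elsewhere. Fix $H\subset\mathbb Z_m$ with $|H|=\lfloor m/3\rfloor$, so that $1/5\leq|H|/m\leq1/3$. Player 1 gets $1$ if $a_2\in H$ and $0$ otherwise. Her payoff is constant on each 1-line, and we call the line \emph{poor} if this payoff is $0$. At least $2L/3$ of the 1-lines are poor and at least $L/5$ are not.

Suppose that $s$ is an $\eps$-equilibrium with $\eps<1/(120n^2)$. The hiders are demanding, so $s$ has no fixed point by Lemma~\ref{lem:demanding}. In this proof, ``improvable'' means $\frac1{10}$-improvable. By Lemma~\ref{lem:move}(b), the total number $E$ of improvable lines of all players satisfies
\begin{equation}\label{eq:E}
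E\leq10\eps n^2L<L/12.
\end{equation}

First, we bound the payoffs. The hiders' payoffs sum to at most $1$, and each is at least $1/n-\eps$. Hence $t_i\leq2/n+n\eps<7/10$ for every hider $i$. By Lemma~\ref{lem:move}(c), an unmarked point of $i$'s favorite color makes its $i$-line improvable. So the number of unmarked favorite points is at most the number of improvable lines of hiders. Every 1-line contains $n-1$ favorite points, and therefore
\[
t_1\geq\frac{(n-1)L/5-E}{nL}>\frac15-\frac{17}{60n}>\frac1{10}.
\]

Second, let $X$ be the set of points with at least two marks. Consider a poor line that is not improvable and whose favorite points are all marked. There are at least $2L/3-E$ such lines, and we claim that each of them meets $X$. If not, player 1 is alone at the point she marks, where $g_1=-t_1<-1/10$. Since $n-1\geq2$, the line contains a favorite point $b$ different from this one. The point $b$ has exactly one mark, which is not hers. Thus $g_1(b)=0$, and $b$ is not open to her because $n\geq3$. The line is then improvable, a contradiction. Hence
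\begin{equation}\label{eq:X}
|X|\geq 2L/3-E.
\end{equation}

Third, we count marked points. To each line of a hider associate its points of her favorite and reserve colors. These $(n-1)L$ pairs are pairwise disjoint. If the line is not improvable, its favorite point is marked. If in addition the hider's mark on it lies in $X$, then $g_i(a_\ell)=0$, and the reserve point is marked too, since otherwise $g_i$ would equal $4/5-t_i>1/10$ there. Every point of $X$ carries the mark of some hider, so at least $|X|$ lines of hiders have their mark in $X$. Allowing a loss of two points per improvable line, we obtain
\[
|D(s)|\geq(n-1)L+|X|-2E.
\]
On the other hand, there are $nL$ marks in all, so $|D(s)|\leq nL-|X|$. Thus $2|X|\leq L+2E$. Together with (\ref{eq:X}) this gives $E\geq L/12$, contradicting (\ref{eq:E}).
\end{proof}

\begin{remark}
Non-existence does not depend on ties. Change each payoff by less than $1/(240n^2)$. An equilibrium of the new game would be an $\eps$-equilibrium, with $\eps<1/(120n^2)$, for the old payoffs combined with the new game's selection among fixed points. By Remark~\ref{rem:lottery}, the proof above rules this out.
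\end{remark}

\section{Approximate equilibria in $n$-person games}\label{sec:approx}

We now show that no example improves on Theorem~\ref{thm:lower} by more than a constant factor. The idea is to keep a point on every line permanently marked, so that a player with nothing useful to propose can always repeat a proposal. The cost of keeping these points marked is shared among many players.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that $\eps(n,m)\leq C/n^2$ for all $n,m\geq2$.
\end{theorem}

\begin{proof}
Since $\eps(n,m)\leq1$, it suffices to treat $n$ larger than an absolute constant. By Theorem~\ref{thm:existence} we may assume $m>n/2$, so $L\geq(n/2)^{n-1}$. For now, assume also that each $u_i:A\to[0,1]$ is injective.

Call player $i$ \emph{early} if $i\leq n/2$ and \emph{late} otherwise. Let $q=\lfloor n/4\rfloor$. There are at least $q$ early and at least $q$ late players of each parity. A \emph{hub} is a point of color $0$ or $1$. Hubs of color $0$ \emph{serve} the even players and hubs of color $1$ serve the odd players. To each hub $p$ we assign a \emph{keeper} $\nu(p)$, a late player served by $p$, in a way specified below.

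For $\theta\in[0,1]^n$, define a profile $s^\theta$ by letting the players place their marks in the order $1,\dots,n$. Let $\ell$ be an $i$-line and let $p$ be the unique hub on $\ell$ that serves $i$.
\begin{itemize}
\item[(i)] If $i=\nu(p)$ and fewer than two early players have marked $p$, then $i$ marks $p$.
\item[(ii)] Otherwise, consider the points $a\in\ell$ that are not hubs, are not yet marked, and satisfy $u_i(a)>\theta_i$. Player $i$ marks the one she likes best. If there is none, she marks $p$.
\end{itemize}
A point that is not a hub receives at most one mark. A hub receives at least one and at most $\lceil n/2\rceil\leq n-2$ marks. Hence no point is open to any player. Let $K^\theta$ be the set of hubs marked by fewer than two early players.

\emph{Choice of the keepers.} Early players never use rule (i). So $K^\theta$ does not depend on $\nu$, and it depends on $\theta$ only through the sets $\{a:u_i(a)>\theta_i\}$. It therefore takes at most $(mL+1)^n$ values. Choose the keepers independently and uniformly among the eligible players. Hoeffding's inequality \citep{Hoeffding} states that a sum of at most $J$ independent $[0,1]$-valued variables exceeds its mean by $\lambda>0$ or more with probability at most $e^{-2\lambda^2/J}$. Take $J=2L$ and $\lambda=L/n^2$. The probability that
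\begin{equation}\label{eq:keepers}
|K^\theta\cap\nu^{-1}(i)|\leq\frac{|K^\theta|}{q}+\frac{L}{n^2}\qquad\text{for all $\theta$ and $i$}
\end{equation}
fails is then at most $n(mL+1)^ne^{-L/n^4}$. This is less than $1$ for large $n$, uniformly in $m$, because $m\leq L$ and $L\geq(n/2)^{n-1}$. Fix $\nu$ satisfying (\ref{eq:keepers}).

\emph{Choice of $\theta$.} Divide $[0,1]^n$ into equal cubes whose side is at most $1/(2n^2)$ and smaller than every gap between two values of the same $u_i$. Let $\theta$ and $\theta'$ be corners of one cube. For each $i$, the sets $\{u_i>\theta_i\}$ and $\{u_i>\theta_i'\}$ differ in at most one point. Let $d_i$ be the number of lines of players $1,\dots,i$ on which $s^\theta$ and $s^{\theta'}$ differ, with $d_0=0$.

When the turn of player $i$ comes, at most $2d_{i-1}$ points carry different marks in the two constructions. Her choice on a line is determined by the earlier marks on that line and by which of its points pass her threshold. So her choices differ on at most $2d_{i-1}+1$ lines, and $d_i\leq3d_{i-1}+1$. It follows that $|D(s^\theta)\triangle D(s^{\theta'})|\leq2d_n\leq3^n$. The averages of a $[0,1]$-valued function over sets $D$ and $D'$ differ by at most $|D\triangle D'|/\max\{|D|,|D'|\}$. Hence, for large $n$,
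\[
\|\pi(s^\theta)-\pi(s^{\theta'})\|_\infty\leq\frac{3^n}{L}\leq\frac1{2n^2}.
\]
Extend the map $\theta\mapsto\pi(s^\theta)$ from the corners to $[0,1]^n$ by multilinear interpolation in each cube. By Brouwer's theorem, the extension maps some $\theta^*$ to itself. Thus $\theta^*$ is a convex combination of the values at the corners of a cube containing it. Any corner $\theta$ of this cube satisfies
\begin{equation}\label{eq:theta}
\|\pi(s^\theta)-\theta\|_\infty\leq1/n^2.
\end{equation}
Fix such a $\theta$, and write $s=s^\theta$ and $K=K^\theta$.

\emph{Deviations.} Let $\ell$ be an $i$-line on which rule (ii) was used. Both hubs of $\ell$ are marked by a player other than $i$. This is clear for the hub that does not serve $i$. The hub that serves $i$ has either two early marks or the mark of its keeper under rule (i), and in the latter case the keeper is not $i$. So every $b\in\ell\setminus\{a_\ell\}$ either has $g_i(b)=0$ or is an unmarked point that is not a hub.

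If $a_\ell$ is a hub, then $g_i(a_\ell)=0$ and every unmarked $b\in\ell$ has $u_i(b)\leq\theta_i$. If $a_\ell$ is not a hub, then $g_i(a_\ell)=u_i(a_\ell)-t_i>\theta_i-t_i$ and every unmarked $b\in\ell$ has $u_i(b)\leq u_i(a_\ell)$. In both cases (\ref{eq:theta}) gives $g_i(b)-g_i(a_\ell)\leq1/n^2$ for all $b\in\ell$. On a line where rule (i) was used, this difference is at most $1$, because $g_i$ takes values in $[-t_i,1-t_i]$. The number of such $i$-lines is bounded by (\ref{eq:keepers}).

Now let $s'$ result from any deviation of player $i$. For each $p\in K$, at least $q-2$ early players other than $i$ are served by $p$ and do not mark it. On her line through $p$, each of them marks a point that is not a hub. Different pairs of a hub and a player served by it give different lines, and hence different points. Therefore $|D(s')|\geq\max\{L,(q-2)|K|\}$, and Lemma~\ref{lem:move}(a) yields
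\[
\pi_i(s')-\pi_i(s)\leq\frac{2L/n^2+|K|/q}{\max\{L,(q-2)|K|\}}\leq\frac2{n^2}+\frac1{q(q-2)}\leq\frac{19}{n^2}
\]
for large $n$.

Finally, approximate arbitrary payoff functions by a sequence of injective ones. There are finitely many profiles, so the construction gives the same profile infinitely often. Neither this profile nor any unilateral deviation from it has a fixed point. All the relevant payoffs are therefore linear in $u$, and the bound passes to the limit.
\end{proof}

\begin{corollary}[Order of the best approximation]
For all $n\geq3$ and $m\geq2n-2$,
\[
\frac1{120n^2}\leq\eps(n,m)\leq\frac C{n^2}.
\]
\end{corollary}

\section{Extension to games with few actions}\label{sec:few}

Theorem~\ref{thm:existence} applies when $m\leq n/2$, while Theorem~\ref{thm:lower} needs about four times as many actions. A different construction shows that the first bound is asymptotically the right one. It rests on the fact that, in equilibrium, a marked point which lowers everybody's average uses up two marks. When $n$ is somewhat below $2m$, there are too few marks to pay this price throughout a large region.

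\begin{theorem}[Non-existence near the threshold]\label{thm:threshold}
For all $n\geq160$ and $m\geq n/2+8\log_2n$, there is an $n$-person game with $m$ actions per player that has no conditional strategy equilibrium.
\end{theorem}

\begin{proof}
Let $r$ be the least integer with $r\equiv n\pmod 2$ and $2^r\geq(n/2)^3$, so that $r<3\log_2n-1$. Put $k=(n-r)/2$ and $h=3r+3$. Then
\[
2^r>k^3,\qquad h\leq k,\qquad k+h+2\leq m.
\]
The second inequality holds because $7r+6<21\log_2n\leq n$. The third holds because $k+h+2<n/2+7.5\log_2n+2.5$.

\emph{The game.} The players are $r$ \emph{guards} and two \emph{teams}, $x_1,\dots,x_k$ and $y_1,\dots,y_k$. Colors $1,\dots,k$ are \emph{main}, colors $k+1,\dots,k+h$ are \emph{auxiliary}, and colors $k+h+1$ and $k+h+2$ are \emph{guard colors}. Assign a guard color to each guard, using both. A guard gets $1$ at points of her color and $0$ elsewhere.

Fix two disjoint subsets of $\mathbb Z_m$ of size $\lfloor m/2\rfloor$. A \emph{cell} is the set of points obtained by restricting the action of each guard to one of these two subsets. There are $2^r$ cells. They are disjoint and have a common size, which we write as $mM$. For each team member, a cell is the union of $M$ of her lines, so it contains $M$ points of each color. For each guard, a cell meets $mM/\lfloor m/2\rfloor\leq3M$ of her lines. Moreover,
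\begin{equation}\label{eq:M}
k\leq M\leq2^{-r}L<L/k^3.
\end{equation}

Choose distinct cells $R_0,R_1,\dots,R_k$, and a point $z$ of a guard color in yet another cell. Let $P_j$ be the set of points of $R_j$ with a main color, so $|P_j|=kM$. Write $Q=P_0$ and $P=P_1\cup\dots\cup P_k$. Put $\gamma=1/k^2$ and $\eta=1/(4|A|)$. Let $e_j=1$ if $j\leq h$ and $e_j=0$ otherwise. For $j=1,\dots,k$, the payoffs of the team members are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
point & $x_j$ & $y_j$\\ \hline
in $Q$ & $-1$ & $\eta$ if of color $j$, else $0$\\
in $P_j$ & $\eta$ if of color $j$, else $0$ & $1$\\
in $P\setminus P_j$ & $\eta$ if of color $j$, else $0$ & $-\gamma$\\
in $R_0$, of color $k+j$ (if $j\leq h$) & $2$ & $0$\\
in $R_1\cup\dots\cup R_k$, of color $k+j$ (if $j\leq h$) & $0$ & $2$\\
any other point except $z$ & $0$ & $0$
\end{tabular}
\end{center}
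At $z$ we set
\[
u_{x_j}(z)=kM-2Me_j-\tfrac12>0,\qquad
u_{y_j}(z)=\tfrac12-kM+\gamma(k-1)kM-2kMe_j<0.
\]
Negative payoffs are only a convenience, since a positive affine transformation of the $u_i$ does not change the equilibria.

\emph{Equilibrium payoffs.} Suppose that $s$ is an equilibrium and write $D=D(s)$. The guards are demanding. By Lemma~\ref{lem:demanding}, $s$ has no fixed point and every guard has $t_i>0$. As both guard colors are used, every guard also has $t_i<1$. By Lemma~\ref{lem:move}(b), no line is $\delta$-improvable for any $\delta>0$. Lemma~\ref{lem:move}(c) then gives the following rule.
\begin{itemize}
\item[($*$)] If $a$ is the unique maximizer of $u_i$ on its $i$-line and $u_i(a)>t_i$, then $a\in D$.
\end{itemize}
In particular, $z\in D$. The positive values of $u_{x_j}$ sum to less than $kM$, and its negative values sum to $-kM$. The positive values of $u_{y_j}$ sum to less than $4kM$. Since $|D|\geq L$, (\ref{eq:M}) gives $|t_{x_j}|<\gamma$ and $t_{y_j}<4\gamma<2$. So ($*$) shows that all auxiliary points of $R_0,\dots,R_k$ belong to $D$. Summing payoffs over $D$, we obtain
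\begin{align}
|D|\,t_{x_j}&=|Q\setminus D|-\tfrac12+\rho_j,\label{eq:x}\\
|D|\,t_{y_j}&=\tfrac12-|P_j\setminus D|+\gamma\,|(P\setminus P_j)\setminus D|+\rho_j',\label{eq:y}
\end{align}
where $\rho_j,\rho_j'\in[0,1/4]$ collect the terms equal to $\eta$. By (\ref{eq:y}) and (\ref{eq:M}), we also have $t_{y_j}>-kM/L>-\gamma$.

Say that player $i$ \emph{dislikes} a set if $u_i<t_i$ everywhere on it. We have shown that the guards dislike $P$ and $Q$, that each $x_j$ dislikes $Q$, and that each $y_j$ dislikes $P\setminus P_j$.

\emph{A shortage of marks.} We claim that, for $0\leq j\leq k$,
\begin{itemize}
\item[($**$)] if all players except at most one team member dislike $P_j$, then $|P_j\setminus D|\geq M$.
\end{itemize}
Suppose that $a\in P_j$ has a single mark, placed by a player $i$ who dislikes $P_j$. Then $g_i(a)<0$, so every point $b$ on the $i$-line through $a$ with $g_i(b)\geq0$ must be open to $i$. If $i$ were a guard, this would apply to the point of her own color. By marking that point she would create a unique fixed point and get $1>t_i$. Hence $i$ is a team member.

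Let $b$ be the point of color $k+1$ on this line. It lies in $R_j$ and is marked by another player, so it is open to $i$ and has exactly $n-1\geq2$ marks. The point $b$ determines $i$, as the only player who does not mark it, and hence it determines $a$. We may therefore credit one mark of $b$ to $a$, and no auxiliary point is charged twice.

After these transfers, each of the $hM$ auxiliary points of $R_j$ still has a mark. Each point of $P_j\cap D$ has at least two, apart from at most $M$ points marked only by the exceptional player. The cell $R_j$ contains $2kM$ marks of team members and at most $3rM$ marks of guards. Therefore
\[
hM+2|P_j\cap D|-M\leq2kM+3rM.
\]
Since $h=3r+3$, this says that $|P_j\cap D|\leq(k-1)M$, which proves ($**$).

\emph{The contradiction.} There are two cases.

Case 1: $Q\subseteq D$. By (\ref{eq:x}), $t_{x_j}<0$ for all $j$. A point of $P$ of color $j$ is the unique maximizer of $u_{x_j}$ on its $x_j$-line, so ($*$) gives $P\subseteq D$. Then (\ref{eq:y}) gives $t_{y_j}\geq1/(2|A|)>\eta$ for all $j$. Thus every player dislikes $Q$, and ($**$) contradicts $Q\subseteq D$.

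Case 2: $Q\not\subseteq D$. By (\ref{eq:x}), $t_{x_j}\geq1/(2|A|)>\eta$ for all $j$. So, for each $j\geq1$, every player except possibly $y_j$ dislikes $P_j$, and ($**$) gives $|P_j\setminus D|\geq M$. By (\ref{eq:y}) and (\ref{eq:M}),
\[
|D|\,t_{y_j}\leq\tfrac34-M+\gamma(k-1)kM=\tfrac34-M/k<0.
\]
A point of $Q$ of color $j$ is the unique maximizer of $u_{y_j}$ on its $y_j$-line. So ($*$) gives $Q\subseteq D$, again a contradiction.
\end{proof}

\begin{corollary}[Threshold for existence]
For $n\geq3$, let $m^*(n)$ be the least $m\geq2$ such that some $n$-person game with $m$ actions per player has no equilibrium. Then $m^*(n)=n/2+O(\log n)$. Moreover, the constant $2$ in the condition $\sum_i1/m_i\geq2$ of Theorem~\ref{thm:existence} cannot be replaced by any smaller constant.
\end{corollary}

Indeed, Theorems~\ref{thm:existence} and~\ref{thm:lower} give $n/2<m^*(n)\leq2n-2$. For $n\geq160$, Theorem~\ref{thm:threshold} gives $m^*(n)\leq\lceil n/2+8\log_2n\rceil$, so $n/m^*(n)$ tends to $2$. We do not determine $m^*(n)$ exactly, and we leave open whether the logarithmic term is needed.

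\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2011)]{Aggarwal}
Aggarwal, G., A.~Fiat, A.~V. Goldberg, J.~D. Hartline, N.~Immorlica, and M.~Sudan (2011). Derandomization of auctions. \emph{Games and Economic Behavior} 72(1), 1--11.

\bibitem[Azrieli and Shmaya(2013)]{AS}
Azrieli, Y. and E.~Shmaya (2013). Lipschitz games. \emph{Mathematics of Operations Research} 38(2), 350--357.

\bibitem[Bastianello and Ismail(2021)]{BI}
Bastianello, L. and M.~S. Ismail (2021). Conditional strategy equilibrium. arXiv:2103.06928, version of May 2022.

\bibitem[Butler et~al.(2008)]{Butler}
Butler, S., M.~T. Hajiaghayi, R.~D. Kleinberg, and T.~Leighton (2008). Hat guessing games. \emph{SIAM Journal on Discrete Mathematics} 22(2), 592--605.

\bibitem[Frongillo et~al.(2026)]{Frongillo}
Frongillo, R., M.~Hsu, M.~Monroe, and A.~Thilagar (2026). Equilibria in large position-optimization games. arXiv:2602.15225.

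\bibitem[Gudmundsson and Hougaard(2025)]{GH}
Gudmundsson, J. and J.~L. Hougaard (2025). Smart contracts and reaction-function games. arXiv:2506.14413.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58(301), 13--30.

\bibitem[Howard(1971)]{Howard}
Howard, N. (1971). \emph{Paradoxes of Rationality: Theory of Metagames and Political Behavior}. MIT Press.

\bibitem[Kalai et~al.(2010)]{Kalai}
Kalai, A.~T., E.~Kalai, E.~Lehrer, and D.~Samet (2010). A commitment folk theorem. \emph{Games and Economic Behavior} 69(1), 127--137.

\bibitem[Kokhas et~al.(2020)]{KLR}
Kokhas, K., A.~Latyshev, and V.~Retinsky (2020). Cliques and constructors in ``Hats'' game. arXiv:2004.09605.

\bibitem[Tennenholtz(2004)]{Tennenholtz}
Tennenholtz, M. (2004). Program equilibrium. \emph{Games and Economic Behavior} 49(2), 363--373.

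\end{thebibliography}

\end{document}
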